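# STABILITY OF MCMC ALGORITHMS FOR DEFORMED TESSELLATION MODELS WITH UNTRUNCATED PRIORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The reversible jump algorithm of Blackwell and Møller for deformed planar Voronoi tessellations was stated to be geometrically ergodic once all hyperparameters are confined to compact intervals. We remove this restriction by changing the algorithm, and show that a change is needed. We assume nuclei in general position, proper gamma and inverse gamma priors, and a likelihood of the point pattern or image type used by those authors. The original algorithm is shown to be Harris recurrent. However, on rectangular regions like those of their examples it is not geometrically ergodic, even with compact priors. We then give invalid tessellations a weight $w\in(0,1]$ and record only the valid ones, which preserves the posterior exactly. After three further adjustments to the updating scheme, the recorded chain has an $L^2$ spectral gap of at least a constant times $w$, for all values of the prior parameters. It therefore converges geometrically from almost every state, and from every state it satisfies a central limit theorem for all square integrable functions.

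*Keywords:* deformed Voronoi tessellation; Markov chain Monte Carlo; reversible jump; Harris recurrence; geometric ergodicity; spectral gap; hard constraint.

AMS 2020 Subject Classification: Primary 60J22; Secondary 60D05, 62M30

## 1. Introduction

Random tessellations serve as priors in many problems of spatial statistics, and the resulting posteriors can usually be explored only by Markov chain Monte Carlo (MCMC). Error assessment then rests on stability properties of the chain, above all geometric ergodicity.

For birth-death algorithms this property is known when the target has a bounded conditional intensity [7, 8]. For general reversible jump algorithms [10], Qin [17] derives it from the within-model chains when there are finitely many models; his bound for infinitely many models needs within-model gaps that are bounded away from zero. We consider a posterior with infinitely many models, in which the intensity has an unbounded prior and deleting a point can violate a hard constraint. It comes from the deformed tessellation model of Blackwell and Møller [4].

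Let $S\subset\mathbb R^2$ be convex and compact with non-empty interior. For a finite set $x\subset S$ of nuclei, let $V(x)$ be the Voronoi tessellation of $S$, and let $\mathcal V(x)$ be its set of vertices, the points shared by three cells. We work with nuclei in general position:

(C1) no four nuclei lie on a circle, and no circle through three nuclei has its centre on $\partial S$.

This is almost surely preserved when a uniformly distributed nucleus is added. Each vertex $v$ is displaced to $v+z_v$. The edges remain straight, and their endpoints on $\partial S$ stay fixed. We call $(x,z)$ *valid* if

(C2) the displaced vertices are distinct points of $\operatorname{int}S$;

(C3) two displaced edges meet only in a common endpoint.

Under (C1), all sufficiently small $z$ are valid.

For unknown nuclei, [4] gives irreducibility and aperiodicity of a hybrid algorithm and leaves its Harris recurrence open. The main stability result, Proposition 4 of [4], asserts geometric ergodicity after the priors of all five hyperparameters have been truncated to compact subintervals of $(0,\infty)$.

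Section 2 specifies the priors, the two types of likelihood and the algorithms to which our results apply. In Section 3.1 we prove Harris recurrence without truncation. In Section 3.2 we show that Proposition 4 of [4] fails on a class of regions that includes the rectangles used there, because (C3) can block nearly all deaths.

Section 4 contains the main result, Theorem 1. The chain is allowed to pass through invalid states, with relative weight $w\in(0,1]$, and only valid states are recorded. With the adjustments (M1)–(M3) of Section 2.2, the recorded chain samples the original posterior and has a spectral gap of at least $cw$, with no truncation. In equilibrium it needs $1+O(w)$ sweeps per recorded state on average. Section 5 contains some further remarks.

The device of relaxing a constraint and discarding illegal states was used by Sheehan and Thomas [20] to obtain irreducibility in pedigree analysis; see also [16]. Here it is used to obtain a geometric rate.

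We use the following notation. The indicator of validity is $\mathbf 1_{(x,z)}$, the closed disc with centre $s$ and radius $r$ is $b(s,r)$, and $\mathrm{Ga}(a,b)$ is the gamma distribution with shape $a$ and rate $b$. The positive constants $c,C$ may change from line to line. For a kernel $P$ with invariant distribution $\pi$, $\|P\|_0$ is its norm on the mean zero functions in $L^2(\pi)$. The chain is *geometrically ergodic* if, for some $\rho<1$, we have $\|P^t(\omega,\cdot)-\pi\|_{TV}=O(\rho^t)$ for $\pi$-almost every state $\omega$.

We need two facts about irreducible aperiodic chains with invariant distribution $\pi$ on a countably generated space.

(F1) [6, Theorem 1]. Geometric ergodicity is equivalent to geometric convergence in total variation from every initial density in $L^2(\pi)$. It is also equivalent to the existence of $\rho<1$ and a function $\Psi\ge1$ with $\pi(\Psi)<\infty$ such that $|P^tf-\pi(f)|\le C\rho^t\Psi$ for all $t$ and all $|f|\le\Psi$.

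(F2) [18, Theorem 6]. The chain is Harris recurrent if, from every state, the probability of staying forever in any given $\pi$-null set is zero. It then converges in total variation from every state.

## 2. Deformed tessellations with unknown nuclei

### 2.1. Specification of prior and posterior distributions

Let $T\subseteq S$ be a Borel set with area $|T|>0$. The nuclei are $x=x_0\cup x_T$, where $x_T\subset T$ is unknown and $x_0\subset S\setminus T$ is a fixed, possibly empty, set of $n_0$ points satisfying (C1). Write $n$ for the number of points in $x_T$ and $m$ for the number of vertices. Euler's formula gives
$$m\le2(n+n_0).\tag{1}$$

We use the precision $\tau=\sigma^{-2}$ in place of the variance $\sigma^2$ of [4]. Given $a_1,a_2,e_1,e_2>0$, the unconstrained prior $\mu$ is defined as follows. First, $\lambda\sim\mathrm{Ga}(e_1,e_2)$. Given $\lambda$, the set $x_T$ is a Poisson process on $T$ with intensity $\lambda$, and independently $\tau\sim\mathrm{Ga}(a_1,a_2/\lambda)$. Given these, the $z_v$ are independent $\mathrm N(0,\tau^{-1}I)$. This agrees with the Gibbs steps in [4]; display (5) of [4] is obtained on replacing $e_1$ by $e_1+a_1$.

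The likelihood $L$ is of one of two types.

(L1) *Image type.* $L=L(x,z)$ is bounded above and away from zero. There is no further parameter, and references to $\theta$ below should be ignored.

(L2) *Point pattern type.* For data $y_1,\dots,y_k$ in a window $W\subseteq S$,
$$L(x,z,\theta)=\exp\Big(-\alpha|W|-\beta\int_W\phi(s)\,ds\Big)\prod_{i=1}^k\big(\alpha+\beta\phi(y_i)\big),\tag{2}$$
where $\phi(s)=\phi(s;x,z,\gamma)\in[0,1]$ is measurable. The components of $\theta=(\alpha,\beta,\gamma)$ have independent priors $\mathrm{Ga}(b_1,b_2)$, $\mathrm{Ga}(c_1,c_2)$, $\mathrm{Ga}(d_1,d_2)$ with arbitrary positive parameters. Their product is denoted by $\mu_\theta$.

The two likelihoods in [4] are of these types. They depend on $(x,z)$ only through the union of the displaced edges, so they are defined for invalid states too.

For $0\le w\le1$ let
$$M_w=\big(w+(1-w)\mathbf 1_{(x,z)}\big)\,L\cdot(\mu\otimes\mu_\theta),\tag{3}$$
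and let $\pi_w$ be this finite measure normalised. The posterior of interest is $\pi_0$. If $\Omega_0$ is the set of valid states, then $\pi_w(\cdot\mid\Omega_0)=\pi_0$ for every $w$. The state space is $\Omega_0$ when $w=0$, and consists of all states satisfying (C1) when $w>0$.

### 2.2. MCMC implementation

The *basic sweep* consists of the following steps. Proposals are accepted by the Metropolis–Hastings rule for $\pi_w$.

(S1) Propose a birth, a death or a move with probabilities $p,p,p'$, and otherwise do nothing; here $p>0$, $p'\ge0$ and $2p+p'\le1$. A birth adds a uniform point of $T$. A death deletes a uniformly chosen $\eta\in x_T$. A move replaces such an $\eta$ by a uniform point of $b(\eta,r)\cap T$. An undefined proposal leaves the state unchanged. Surviving vertices keep their displacements, and new vertices receive independent $\mathrm N(0,\tau^{-1}I)$ displacements.

(S2) Propose a Gaussian random walk step for the whole of $z$.

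(S3) Draw $\tau$ from $\mathrm{Ga}(a_1+m,\ a_2/\lambda+\|z\|^2/2)$.

(S4) With $e_*=e_2+|T|$, draw $\lambda$ from the density proportional to
$$\lambda^{e_1-a_1+n-1}\exp(-e_*\lambda-a_2\tau/\lambda).\tag{4}$$

(S5) Propose a Gaussian random walk step for $\theta$.

The Hastings ratio for a birth is $\lambda|T|/(n+1)$ times the ratio of the new to the old value of the density in (3). For $w=0$ this is the algorithm of [4].

The *adjusted sweep* differs in three respects.

(M1) We require $2p+p'<1$.

(M2) After (S2), a vertex of $V(x_0)$ is chosen uniformly, if there is one. If it is also a vertex of $V(x)$, a new displacement for it is proposed from $\mathrm N(0,\tau^{-1}I)$.

(M3) Step (S5) is replaced by three successive Gaussian random walk Metropolis steps, for $\log\alpha$, $\log\beta$ and $\log\gamma$.

For an image likelihood without fixed nuclei, (M2) and (M3) are void.

## 3. Stability properties of the basic algorithm

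### 3.1. Harris recurrence

Following the idea of [5, 18], we study the subchains in which some coordinates keep their initial values.

**Proposition 1.** *For every $w\in[0,1]$, both the basic and the adjusted sweep define an aperiodic Harris recurrent chain with invariant distribution $\pi_w$.*

*Proof.* Each step is reversible with respect to $\pi_w$. Let $\Omega_\emptyset$ be the set of states with $x_T=\emptyset$. From any state, (S2) makes all displacements as small as we like with positive probability. A subsequent death with small new displacements is valid, and has positive probability of acceptance. Hence $\Omega_\emptyset$ is accessible from every state. From a state in $\Omega_\emptyset$, the law after one sweep has a component with positive density with respect to the restriction of $\pi_w$ to $\Omega_\emptyset$. So the chain $(X_t)$ is irreducible and aperiodic.

Fix the initial state. Let $J_t$ be the set of those initial nuclei in $T$, displacements and components of $\theta$ which have been neither removed nor updated by time $t$. The sets $J_t$ are finite and decreasing.

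For $J\subseteq J_0$, define a measure $\nu_J$ on the states in which the coordinates in $J$ are present and have their initial values. Its density is that of $M_w$, taken with respect to a unit rate Poisson process for the other nuclei and Lebesgue measure for the other coordinates. For $t\ge1$, every coordinate outside $J_t$ has been drawn from a density. Hence the law of $X_t$ on $\{J_t=J\}$ is absolutely continuous with respect to $\nu_J$.

The measure $\nu_J$ is finite. Indeed, a frozen nucleus contributes a factor $\lambda$, a frozen displacement contributes at most $\tau$, and $L$ is bounded by a polynomial in $\alpha,\beta$. All these variables have finite prior moments of every order.

Let $J\ne\emptyset$, and let $P_J$ be the sweep killed when a coordinate in $J$ is removed or updated. If such proposals were rejected instead, each step would satisfy detailed balance for $\nu_J$, since the Hastings ratios of the other proposals are unchanged. Therefore $\nu_JP_J\le\nu_J$.

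Let $h(\omega)$ be the probability of never being killed, starting from $\omega$. The first paragraph shows that $h<1$ everywhere. By martingale convergence, $h(X_t)\to1$ almost surely on the event of survival. Fatou's lemma now gives, for every $\epsilon>0$,
$$\int h\,d\nu_J\le\liminf_{t\to\infty}(\nu_JP_J^t)(h>1-\epsilon)\le\nu_J(h>1-\epsilon).$$
The right side tends to zero with $\epsilon$, so $h=0$ $\nu_J$-almost everywhere. Thus $J_t$ is almost surely empty for large $t$. Since $\nu_\emptyset=M_w$, the result follows from (F2). ∎

### 3.2. Failure of geometric ergodicity under the hard constraint

The proof of Proposition 4 of [4] bounds the Hastings ratio for a death from below by a multiple of $n$. However, that ratio also contains the indicator that the proposed state is valid. We show that this indicator can vanish with probability close to one. The following lemma is a version for sets of the holding probability criterion in [19].

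**Lemma 1.** *Let $P$ be irreducible and aperiodic with invariant distribution $\pi$, and let $\pi(B)>0$. Suppose that for every $\epsilon>0$ there is a set $A$, disjoint from $B$, with $\pi(A)>0$ and $P(\omega,A)\ge1-\epsilon$ for all $\omega\in A$. Then $P$ is not geometrically ergodic.*

*Proof.* Otherwise take $\Psi,C,\rho$ from (F1). Fix $t$ with $4\pi(\Psi)C\rho^t\le\pi(B)/2$, so that also $C\rho^t\le1/4$. Choose $\epsilon$ with $(1-\epsilon)^t>1-\pi(B)/2$.

On the corresponding set $A$ we have $P^t(\cdot,B)<\pi(B)/2$, which forces $\Psi>4\pi(\Psi)$. Hence, on $A$,
$$(1-\epsilon)^t\inf_A\Psi\le P^t\Psi\le\pi(\Psi)+\Psi/4\le\Psi/2 .$$
This is impossible, because $\inf_A\Psi<\infty$ and $(1-\epsilon)^t>1/2$. ∎

We impose the following condition on the region.

(T) For some unit vector $\mathbf e$, the function $\langle\cdot,\mathbf e\rangle$ has a unique minimiser $o$ on $S$, and $T$ contains all points of $S$ sufficiently near $o$. Moreover, $\inf_{\eta\in T}|b(\eta,r)\cap T|>0$.

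This holds, with $o$ a corner, when $S$ is a rectangle and $T$ is either $S$ or the frame around an inner rectangle. These are the geometries of the examples in [4].

**Proposition 2.** *Assume (T) and let $w=0$. Then neither sweep is geometrically ergodic. This remains true if the priors of $\lambda,\sigma^2,\alpha,\beta,\gamma$ are truncated to compact subintervals of $(0,\infty)$.*

*Proof.* We place many nuclei behind a short edge that cuts $o$ off from the rest of $S$.

*Step 1: the trap.* Let $N$ be a large integer, $\varrho=N^{-4}$ and $U=S\cap b(o,3\varrho)\subseteq T$. By compactness, some non-empty cap $\{s\in S:\langle s,\mathbf e\rangle<h\}$ lies in $b(o,\varrho)$. Choose a disc $b(s_0,4\delta)$ inside this cap, and put $\xi_-=s_0+\delta\mathbf e$ and $\xi_+=s_0+3\delta\mathbf e$.

Let $\Gamma$ be the intersection of $S$ with the bisector of $\xi_-$ and $\xi_+$, and let $H$ be the part of $S$ strictly nearer to $\xi_-$ than to $\xi_+$. On $\Gamma$ we have $\|s-s_0\|^2-\|s-\xi_\pm\|^2=3\delta^2$. So for small $\delta'\in(0,\delta)$ the following properties hold, and persist if $\xi_\pm$ are moved by at most $\delta'/10$:

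- $b(s_0,2\delta')\subset H$ and $H\cup\Gamma\subset b(o,\varrho)$;
- every point of $\Gamma$ is strictly nearer to $\xi_\pm$ than to $b(s_0,2\delta')$.

A *cluster* consists of such a pair $\xi_\pm$, three *guards* and $N$ *inner nuclei*. The guards lie within $\delta'/10$ of the respective corners of a fixed equilateral triangle inscribed in $b(s_0,\delta')$. The inner nuclei lie in $b(s_0,\delta'/10)$.

Let $A$ be the set of valid states such that
$$x\cap U\text{ is a cluster},\qquad\lambda\le N^2n,\qquad\tau\le N^3n^2 .$$
Since small displacements are valid, $\pi_0(A)>0$. Clearly $A$ is disjoint from $\Omega_\emptyset$.

*Step 2: removing an inner nucleus.* Take a state in $A$ and an inner nucleus $\eta$. Let $x'$ be obtained by deleting $\eta$ or moving it outside $U$. Points of $\Gamma$ are within $2\varrho$ of $\xi_\pm$, and farther than $2\varrho$ from all nuclei outside $U$. Hence $\Gamma$ is an edge of $V(x')$ that meets no other edge. Both its ends are on $\partial S$, so it is never displaced.

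The point $\eta$ lies inside the triangle of guards, and hence in some Delaunay triangle of $x'$. The circumcentre $v$ of that Delaunay triangle is strictly nearer to $\eta$ than to any point of $x'$.

Every point on the boundary of $b(s_0,2\delta')$ is within $(\sqrt3+0.1)\delta'<1.9\delta'$ of a guard, and at least $1.9\delta'$ from $\eta$. The convex set of points nearer to $\eta$ than to every guard therefore lies in $b(s_0,2\delta')$. So $v\in H$ is a vertex of $V(x')$ but not of $V(x)$, and its displacement is newly proposed.

The cells are convex, so at each vertex there is an edge along which $\langle\cdot,\xi_+-\xi_-\rangle$ strictly decreases. Following such edges from $v$, we reach a point of $H\cap\partial S$. After displacement, this path joins $v+z_v$ to the same boundary point. In a valid state it stays in $S$ and avoids $\Gamma$, so $v+z_v\in H$. The proposal is therefore valid with probability at most
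$$\tau|H|/(2\pi)\le\tau\varrho^2 .$$

*Step 3: the exit probability.* Step (S1) can change $x\cap U$ in only three ways: by proposing a point in $U$, by selecting one of the five other members of the cluster, or as in Step 2. The total probability is at most
$$C\varrho^2+\frac5N+\frac Nn\min(1,\tau\varrho^2)\le\frac CN .$$
For the last term, use $N/n\le1/N$ if $n\ge N^2$, and $\tau\varrho^2\le1/N$ otherwise. No other step changes $x$.

With truncated priors, the bounds on $\lambda$ and $\tau$ hold automatically for large $N$. Without truncation, let $n'\ge n/2$ be the value of $n$ after (S1). By (1), the value $\tau'$ drawn in (S3) has mean at most $Cn'\lambda\le CN^2n'^2$. So it exceeds $N^3n'^2$ with probability at most $C/N$.

For the value $\lambda'$ drawn in (S4), integration by parts in (4) gives
$$e_*E\lambda'^2=(e_1-a_1+n'+1)E\lambda'+a_2\tau' .$$
Hence $E\lambda'\le C(n'+\sqrt{\tau'})$. If $\tau'\le N^3n'^2$, then $\lambda'$ exceeds $N^2n'$ with probability at most $CN^{-1/2}$.

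Thus a sweep leaves $A$ with probability at most $CN^{-1/2}$, where $C$ does not depend on $N$ or on the state. The proof of irreducibility and aperiodicity in Proposition 1 also applies with truncated priors. Lemma 1 with $B=\Omega_\emptyset$ completes the proof. ∎

In the truncated case the proof uses only (S1). It therefore covers any order of the steps, any fixed number of updates of $x_T$ per sweep, and any other method of updating $z$.

## 4. Geometric ergodicity with a relaxed constraint

Throughout this section we use the adjusted sweep. Condition (T) is not needed.

### 4.1. Dirichlet forms

All inequalities are proved for bounded $f$, and extend to $L^2$ by continuity. If a kernel $Q$ is reversible with respect to a finite measure $M$, put
$$\mathcal E^Q(f)=\tfrac12\iint(f(\omega)-f(\omega'))^2M(d\omega)Q(\omega,d\omega'),\qquad\operatorname{Var}_Mf=\inf_{a\in\mathbb R}\int(f-a)^2dM .$$
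Let $\mathcal E_M$ be the sum of these forms over the steps of the sweep that act on the coordinates of $M$, each run with target $M$.

For a Metropolis–Hastings step with proposal $q$, the measure $M(d\omega)Q(\omega,d\omega')$ off the diagonal is the minimum of $M(d\omega)q(\omega,d\omega')$ and its transpose. Therefore
$$\mathcal E_M\text{ and }\operatorname{Var}_M\text{ are increasing and homogeneous in }M,\qquad\mathcal E_{M+M'}\ge\mathcal E_M+\mathcal E_{M'} .\tag{5}$$
This is the basis of the perturbation argument of [11]. It covers (S3) and (S4), whose proposals are the same for all targets below.

We combine drift estimates with a local Poincaré inequality, in the spirit of [2]. The next lemma lets us use a different drift function for each step.

**Lemma 2.** *Let $Q$ be reversible with respect to $M$, and suppose that $\nu=f^2M$ is a probability measure. If $g$ changes by at most $R$ in any transition of $Q$, then*
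$$\Big|\int(Qg-g)\,d\nu\Big|\le R\sqrt{2\mathcal E^Q(f)} .$$

*Proof.* By reversibility the integral equals
$$\tfrac12\iint(g(\omega')-g(\omega))\,(f(\omega)^2-f(\omega')^2)\,M(d\omega)Q(\omega,d\omega').$$
Factorise the difference of squares and apply the Cauchy–Schwarz inequality, noting that $(f(\omega)+f(\omega'))^2$ has integral at most 4. ∎

The following lemma is used for all five hyperparameters. Its first inequality reflects the known geometric ergodicity of random walk Metropolis chains with log-concave targets [14].

**Lemma 3.** *Let $X$ be gamma distributed, possibly conditioned to lie below a given level, and let $\psi$ be the density of $\log X$. Let $Y$ be independent of $X$, with a positive continuous density on $(0,\infty)$. Put*
$$\mathcal D(F)=\iint_{|t-t'|\le1}(F(t)-F(t'))^2\,(\psi(t)\wedge\psi(t'))\,dt\,dt' .$$
*Then, for all bounded $F$ and $G$,*
$$\operatorname{Var}F(\log X)\le C\,\mathcal D(F)\le C'E\big(F(\log X)-G(\log XY)\big)^2 .$$
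*The constants depend only on the laws of $X$ and $Y$, and are unchanged if $X$ is rescaled.*

*Proof.* The form $\mathcal D/4$ belongs to the Metropolis chain with increments uniform on $[-1,1]$. On its support, $\psi(t)\propto\exp(at-be^t)$. So if $K$ is large and $|t|>K$, a step towards the origin is always accepted, while a step of length $y$ away from it is accepted with probability at most $e^{-ay/2}$. Thus $g(t)=|t|$ has drift at most $-c$ outside $[-K,K]$, and at most 1 inside. By Lemma 2,
$$c\le(1+c)\int_{-K}^KF^2\psi+\mathcal D(F)^{1/2}\quad\text{whenever }\int F^2\psi=1 .\tag{6}$$

On the part of its support in $[-K,K]$, the density $\psi$ is bounded above and away from zero. Cover this interval by finitely many overlapping intervals of length at most one. The variance of $F$ on each is at most $C\mathcal D(F)$, and hence so is the squared difference of the means on two overlapping intervals. So $\int_{-K}^K(F-a_F)^2\psi\le C\mathcal D(F)$ for some constant $a_F$. Applying (6) to the normalised version of $F-a_F$ gives the first inequality.

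If $|t-t'|\le1$, the points within distance one of both $t$ and $t'$ form an interval of length at least one. Hence
$$(F(t)-F(t'))^2\le2\int_{t-1}^{t+1}(F(t)-G(y))^2dy+2\int_{t'-1}^{t'+1}(F(t')-G(y))^2dy .$$
It follows that $\mathcal D(F)\le8\iint_{|y-t|\le1}(F(t)-G(y))^2\psi(t)\,dy\,dt$. The density of $\log Y$ is bounded away from zero on $[-1,1]$, which gives the second inequality. Finally, rescaling $X$ only translates $\psi$. ∎

### 4.2. The unconstrained prior

Without truncation, $\lambda$ grows with $n$, so the Hastings ratio for a birth does not tend to zero. We need $\lambda|T|/n$ to stay below one. By (4) this can fail when $\tau$ is large, and (S3) keeps $\tau$ large when the displacements are unusually small. The main point of the next proof is that deaths renew the displacements fast enough to exclude this.

**Proposition 3.** *There is a constant $C$ such that $\operatorname{Var}_\mu f\le C\mathcal E_\mu(f)$ for all $f$.*

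*Proof.* Write $\mathcal E=\mathcal E_\mu$ and
$$u=a_2\tau/\lambda,\qquad\chi_v=\tau\|z_v\|^2/2,\qquad\chi=\sum_v\chi_v .$$
Under $\mu$, the variable $u\sim\mathrm{Ga}(a_1,1)$ is independent of $(x,\lambda)$. Given $(x,\lambda,\tau)$, the $\chi_v$ are independent standard exponentials.

Since $e_*>|T|$, we can fix $\delta\in(0,1)$ with
$$q=(1+3\delta)|T|/e_*<1 .$$
Let $K\ge2n_0$ be a large integer and put $\bar n=n\vee K$. Then $m\le3\bar n$ by (1).

In Steps 1–4, $\nu=f^2\mu$ is a probability measure. We call an event *negligible* if its $\nu$-probability is at most $o(1)+C\mathcal E(f)^{1/2}$. Here $o(1)$ tends to zero as $K\to\infty$, and neither it nor $C$ depends on $f$.

*Step 1: the Gibbs steps.* By Lemma 2 with $g=\mathbf 1_A$, an event $A$ is negligible if its probability after (S3), or after (S4), is $o(1)$ uniformly in the current state.

After (S3), $u+\chi$ has the $\mathrm{Ga}(a_1+m,1)$ distribution. Chebyshev's inequality therefore shows that
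$$A_1=\{u+\chi>m+\delta\bar n\}$$
is negligible.

For each fixed $b>0$, the event
$$A_2(b)=\{u\le b\bar n,\ e_*\lambda>(1+b+\delta)\bar n\}$$
is also negligible. To see this, choose $h>0$ with $(1+b+\delta)e^{-h}-be^h\ge1+2\delta/3$. By (4), the conditional log-density of $t=\log\lambda$ has derivative $e_1-a_1+n-e_*\lambda+u$. If $t$ corresponds to a state in $A_2(b)$ and $K$ is large, this derivative is at most $-\delta K/2$ throughout $[t-h,t]$. Shifting by $h$ shows that $A_2(b)$ has conditional probability at most $e^{-h\delta K/2}$.

Outside $A_1$ we have $u\le4\bar n$. Hence
$$A_3=\{e_*\lambda>6\bar n\}\subseteq A_1\cup A_2(4)$$
is negligible.

*Step 2: renewal of displacements.* Define an auxiliary $\mu$-reversible kernel $Q_*$. Outside $A_3$ it selects each vertex with probability $1/(3\bar n)$, and redraws the displacement of the selected vertex from $\mathrm N(0,\tau^{-1}I)$. In all other cases it does nothing. Let $\operatorname{Var}_v$ denote the conditional variance given everything except $z_v$. We claim that
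$$\mathcal E^{Q_*}(f)=\int_{A_3^c}\frac1{3\bar n}\sum_v\operatorname{Var}_vf\,d\mu\le C\mathcal E(f).\tag{7}$$

The terms with $v\in\mathcal V(x_0)$ are bounded by a multiple of the form of (M2). Every other vertex belongs to the cell of a nucleus in $x_T$.

Suppose that a set of $j\ge1$ such vertices meets exactly $j'$ cells with nuclei in $x_T$. These vertices are also vertices of the tessellation generated by those $j'$ nuclei and $x_0$. So $j\le2(j'+n_0)\le2(1+n_0)j'$ by (1). By Hall's marriage theorem, each vertex outside $\mathcal V(x_0)$ can be assigned to a nucleus in $x_T$ whose cell contains it, so that no nucleus receives more than $2(1+n_0)$ vertices.

Condition on $(x,\lambda,\tau)$. Let $\omega'$ be the state proposed by the death of $\eta$, and put $d_\eta=E(f(\omega)-f(\omega'))^2$. If $v$ lies in the cell of $\eta$, then $v$ disappears, so $\omega'$ is independent of $z_v$ given the other displacements. Thus $E\operatorname{Var}_vf\le d_\eta$, and the assignment gives
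$$\sum_{v\notin\mathcal V(x_0)}E\operatorname{Var}_vf\le2(1+n_0)\sum_{\eta\in x_T}d_\eta .$$
With target $\mu$, the death of $\eta$ is proposed and accepted with probability $p/(n\vee\lambda|T|)$, whatever the displacements. Outside $A_3$ this is at least $p/(6\bar n)$, which proves (7).

*Step 3: the displacements are not too small.* Fix $R\ge1$ with $3e^{-R}\le\delta/2$, and put
$$D=\sum_v\big((\chi_v\wedge R)-(1-e^{-R})\big).$$
The summands have prior mean zero, and $|D|\le3R\bar n$. Under $Q_*$, outside $A_3$, the increment of $D$ has mean $-D/(3\bar n)$ and size at most $R$. So $g=D^2/\bar n$ changes by at most $6R^2$, and
$$Q_*g-g\le\Big(-\frac{2D^2}{3\bar n^2}+\frac{R^2}K\Big)\mathbf 1_{A_3^c}.$$
Lemma 2 and (7) give
$$\int_{A_3^c}(D/\bar n)^2d\nu\le\frac{3R^2}{2K}+C\mathcal E(f)^{1/2}.$$

If $\chi<m-\delta\bar n$, then $D\le\chi-m+me^{-R}<-\delta\bar n/2$. Since $A_3$ is negligible, so is $A_4=\{\chi<m-\delta\bar n\}$. Outside $A_1\cup A_4$ we have $u\le2\delta\bar n$. Therefore
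$$A_5=\{e_*\lambda>(1+3\delta)\bar n\}\subseteq A_1\cup A_4\cup A_2(2\delta)$$
is negligible.

*Step 4: the number of nuclei.* Let
$$\Lambda=(1+3\delta)K/e_*,\qquad\mathcal K=\{n\le K,\ \lambda\le\Lambda\}.$$
Outside $\mathcal K\cup A_5$ we have $n>K$ and $\lambda|T|\le qn$. There deaths are always accepted, and births are accepted with probability at most $q$. So the drift of $n$ under (S1) is at most $-p(1-q)$ there, and it is at most $p$ everywhere. Lemma 2 with $g=n$ gives
$$(2-q)\,\nu(\mathcal K\cup A_5)\ge1-q-\sqrt{2\mathcal E(f)}/p .$$
As $A_5$ is negligible, we can now fix $K$, and then $\epsilon_0>0$, so that
$$\int f^2d\mu=1,\quad\mathcal E(f)\le\epsilon_0\quad\Longrightarrow\quad\int_{\mathcal K}f^2d\mu\ge\frac{1-q}4 .\tag{8}$$

*Step 5: a local inequality.* Now let $f$ be any bounded function. Write $g\approx g'$ if $\int_{\mathcal K}(g-g')^2d\mu\le C\mathcal E(f)$, with $C$ independent of $f$. We show that $f\approx a$ for a constant $a$. Note that $n$ and $m$ take finitely many values on $\mathcal K$. Define
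$$f_1=E(f\mid x,\lambda,\tau),\qquad f_2=E(f\mid x,\lambda),\qquad f_3(x_T)=E(f\mid x,\ \lambda\le\Lambda).$$

Since $\mathcal K\subseteq A_3^c$, the Efron–Stein inequality and (7) give $f\approx f_1$.

The form of (S3) gives $f\approx E(f\mid x,\lambda,z)$. If $m=0$, the right side is $f_2$. If $m\ge1$, average over the direction of $z\in\mathbb R^{2m}$, which given $x$ is independent of $(\lambda,\tau,\|z\|)$. Jensen's inequality then gives $f_1\approx G(x,\lambda,\|z\|)$ for some $G$. Given $(x,\lambda)$, we have $2/\|z\|^2=\tau/\chi$, where $\tau$ is gamma with shape $a_1$ and $\chi\sim\mathrm{Ga}(m,1)$ is independent of $\tau$. Lemma 3 with $X=\tau$ and $Y=1/\chi$ yields $f_1\approx f_2$.

The form of (S4) gives $f_2\approx f\approx E(f\mid x,\tau,z)$. Average over $z$, whose law given $(x,\lambda,\tau)$ does not involve $\lambda$. This gives $f_2\approx G(x,\tau)$ for some $G$. Given $x$ and $\lambda\le\Lambda$, the variable $\lambda$ has a truncated $\mathrm{Ga}(e_1+n,e_*)$ law, and $\tau=\lambda u/a_2$. Lemma 3 with $X=\lambda$ and $Y=u/a_2$ yields $f_2\approx f_3$. Hence $f\approx f_3$.

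Finally, with $Q$ the kernel of (S1), restrict $\mu(d\omega)Q(\omega,d\omega')$ to accepted deaths from $\mathcal K$. Such deaths stay in $\mathcal K$, so both marginals of this measure are bounded by the restriction of $\mu$ to $\mathcal K$. Since $f\approx f_3$, the squared increment of $f_3$ has integral at most $C\mathcal E(f)$ under this measure.

Given $n=j$ and $\lambda$, the nuclei are independent uniform points $\xi_1,\dots,\xi_j$ of $T$. The acceptance probability is positive and depends only on $(j,\lambda)$. Thus
$$E\big(f_3(\{\xi_1,\dots,\xi_j\})-f_3(\{\xi_1,\dots,\xi_{j-1}\})\big)^2\le C\mathcal E(f),\qquad1\le j\le K .$$
Summing these increments gives $f_3\approx f_3(\emptyset)$. So $f\approx a$ with $a=f_3(\emptyset)$.

*Conclusion.* If $f$ is not almost surely constant, let $\tilde f=(f-a)/\|f-a\|_{L^2(\mu)}$. By (8) and Step 5, either $\mathcal E(\tilde f)>\epsilon_0$ or $(1-q)/4\le C\mathcal E(\tilde f)$. In both cases
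$$\mathcal E(f)\ge c\int(f-a)^2d\mu\ge c\operatorname{Var}_\mu f .\qquad∎$$

### 4.3. The relaxed posterior

The likelihood (2) is not a bounded perturbation of the prior. We use instead that $(\alpha,\beta)$ is conditionally a finite mixture of products of gamma distributions.

**Proposition 4.** *There is a constant $C$ such that $\operatorname{Var}_{\pi_w}f\le(C/w)\,\mathcal E_{\pi_w}(f)$ for all $f$ and all $w\in(0,1]$.*

*Proof.* Since $wM_1\le M_w\le M_1$, it suffices by (5) to show that $\operatorname{Var}_{M_1}f\le C\mathcal E_{M_1}(f)$. Under (L1) this follows from (5) and Proposition 3.

Assume (L2). Let $\zeta=(x,z,\lambda,\tau,\gamma)$, with prior $\mu'=\mu\otimes\mathrm{Ga}(d_1,d_2)$. A Gaussian density is bounded away from zero on $[-1,1]$, so Lemma 3 gives a Poincaré inequality for each step in (M3) when its target is a gamma distribution. Proposition 3 and the Efron–Stein inequality then give
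$$\operatorname{Var}_{\mu'}\le C\mathcal E_{\mu'} .\tag{9}$$

Write $M_1=\mu'(d\zeta)\,M^\zeta(d\alpha,d\beta)$. Expanding the product in (2) gives $M^\zeta=\sum_{j=0}^kw_j(\zeta)M_j^\zeta$, where $0\le w_j\le C$ and
$$M_j^\zeta=\mathrm{Ga}\big(b_1+k-j,\ b_2+|W|\big)\otimes\mathrm{Ga}\Big(c_1+j,\ c_2+\int_W\phi\Big).$$
By Lemma 3 and the Efron–Stein inequality, $\operatorname{Var}_{M_j^\zeta}\le C\mathcal E_{M_j^\zeta}$ uniformly in $j$ and $\zeta$. Since $0\le\int_W\phi\le|W|$, the densities of the $M_j^\zeta$ are also uniformly bounded away from zero on $[1,2]^2$.

Let $\bar f(\zeta)$ be the Lebesgue average of $f$ over $(\alpha,\beta)\in[1,2]^2$. The lower bound on the density gives $(\bar f-M_j^\zeta(f))^2\le C\operatorname{Var}_{M_j^\zeta}f$. Therefore
$$\int(f-\bar f)^2dM_j^\zeta\le C\mathcal E_{M_j^\zeta}(f).$$
Multiply by $w_j$, sum using (5), and integrate over $\zeta$. This gives
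$$\int(f-\bar f)^2dM_1\le C\mathcal E_{M_1}(f).\tag{10}$$

The total mass of $M^\zeta$ is bounded. So Jensen's inequality and (9) give
$$\operatorname{Var}_{M_1}\bar f\le C\operatorname{Var}_{\mu'}\bar f\le C\int_{[1,2]^2}\mathcal E_{\mu'}\big(f(\cdot,\alpha,\beta)\big)\,d\alpha\,d\beta\le C\mathcal E_{M_1}(f).$$
The last inequality follows from (5), because on $[1,2]^2$ we have $L\ge e^{-4|W|}$ and the prior density of $(\alpha,\beta)$ is bounded away from zero. Together with (10), this proves the proposition. ∎

### 4.4. The recorded chain

Let $P_w$ be the kernel of the adjusted sweep. One iteration of the *recorded chain* starts from a valid state and repeats sweeps until a sweep ends in a valid state. By Proposition 1 this takes finitely many sweeps almost surely. Denote the resulting kernel on $\Omega_0$ by $\hat P_w$.

**Theorem 1.** *Consider the model of Section 2.1, with likelihood (L1) or (L2), arbitrary positive prior parameters and no truncation. Use the adjusted sweep. Then there is a constant $c>0$ such that the following hold for every $w\in(0,1]$.*

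*(i) The recorded chain is aperiodic and Harris recurrent, and its invariant distribution is the exact posterior $\pi_0$.*

*(ii) We have*
$$\|\hat P_w\|_0\le\|P_w\|_0\le1-cw .$$
*In particular, both chains are geometrically ergodic.*

*(iii) For every $f\in L^2(\pi_0)$ and every initial state in $\Omega_0$, the averages of $f$ along the recorded chain satisfy a central limit theorem. The asymptotic variance is at most $2\operatorname{Var}_{\pi_0}(f)/(cw)$.*

*(iv) In equilibrium, the mean number of sweeps per recorded state is $1+w\,(1/\pi_1(\Omega_0)-1)$.*

*Proof.* A positive Harris chain observed on a set of positive probability is positive Harris, with the conditioned invariant distribution [15, Chapter 10]. Aperiodicity follows as in Proposition 1, because $\hat P_w\ge P_w$ on $\Omega_0$. This proves (i). By Kac's formula the mean in (iv) is $1/\pi_w(\Omega_0)$, and (3) gives the stated value.

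For (ii), we first note that every step other than (S1) is a positive operator. The Gibbs steps are projections. For the other steps, condition on the coordinates that are not updated. The proposal then has a positive definite density $q$ with respect to a reference measure: it is Gaussian for the random walks, and constant with respect to $\mathrm N(0,\tau^{-1}I)$ for (M2). If $h$ is the target density, then, as in [3],
$$\langle f,Qf\rangle\ge\int_0^\infty\!\!\iint(f\mathbf 1_{h>y})(\omega)\,q(\omega,\omega')\,(f\mathbf 1_{h>y})(\omega')\,d\omega\,d\omega'\,dy\ge0 .$$
Put $\kappa=1-2p-p'$, which is positive by (M1). Every step $Q$, including (S1), then has spectrum in $[\kappa-1,1]$. Consequently
$$\kappa\,\mathcal E^Q(f)\le\|f\|^2-\|Qf\|^2 .$$

We pass from single steps to the sweep by the telescoping argument used in [12, 13]. Write $P_w=Q_l\cdots Q_1$ as a product of operators. For $f$ with mean zero, put
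$$f_0=f,\qquad f_i=Q_if_{i-1},\qquad\Delta=\|f\|^2-\|P_wf\|^2 .$$
Then $\mathcal E^{Q_i}(f_{i-1})\le\Delta/\kappa$, and $\|f_i-f_{i-1}\|^2\le2\mathcal E^{Q_i}(f_{i-1})\le2\Delta/\kappa$. Hence
$$\mathcal E^{Q_i}(f)^{1/2}\le\mathcal E^{Q_i}(f_{i-1})^{1/2}+\sqrt2\,\|f-f_{i-1}\|\le2l\sqrt{\Delta/\kappa}.$$
So $\mathcal E_{\pi_w}(f)\le4l^3\Delta/\kappa$, and Proposition 4 gives $\Delta\ge cw\|f\|^2$. After changing $c$, we obtain $\rho:=\|P_w\|_0\le1-cw$.

We next compare the two chains; the corresponding comparison for reversible chains is classical [1]. Let $f$ be bounded on $\Omega_0$ with $\pi_0(f)=0$. Let $g(\omega)$ be the expected value of $f$ at the first visit of the $P_w$-chain to $\Omega_0$, counting time zero. On $\Omega_0$ we have $g=f$ and $P_wg=\hat P_wf$, and elsewhere $P_wg=g$. Therefore
$$\begin{aligned}\pi_w(\Omega_0)\big(\|f\|_{\pi_0}^2-\|\hat P_wf\|_{\pi_0}^2\big)&=\|g\|_{\pi_w}^2-\|P_wg\|_{\pi_w}^2\\&\ge(1-\rho^2)\operatorname{Var}_{\pi_w}g\\&\ge(1-\rho^2)\,\pi_w(\Omega_0)\|f\|_{\pi_0}^2 .\end{aligned}$$
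Thus $\|\hat P_w\|_0\le\rho$. Geometric ergodicity of both chains follows from (F1), which proves (ii).

Finally, for centred $f\in L^2(\pi_0)$, the series $\sum_{t\ge0}\hat P_w^tf$ converges in $L^2(\pi_0)$ and solves the Poisson equation. This gives the central limit theorem in equilibrium [9]. Summing the autocovariances bounds the asymptotic variance by $\operatorname{Var}_{\pi_0}(f)(1+\rho)/(1-\rho)$. For a positive Harris chain, a central limit theorem under one initial distribution holds under all [15, Proposition 17.1.6]. This proves (iii). ∎

Under (T), Proposition 2 and Theorem 1 together show that the adjusted sweep is geometrically ergodic if and only if $w>0$.

## 5. Generalizations and limitations

**Remark 5.1.** With fixed nuclei no relaxation is needed. The prior in Section 2 of [4] has density proportional to
$$\mathbf 1_{(x,z)}\,\tau^{a_1+m-1}\exp\big(-\tau(a_2+\|z\|^2/2)\big).$$
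Let $F=E(f\mid z)$ under this prior, so that $\|f-F\|^2$ is the form of the Gibbs step for $\tau$. The valid $z$ form a bounded set. On it the marginal density of $z$ is bounded, while the proposal density in (S2) and the joint density for $1\le\tau\le2$ are bounded away from zero. Hence
$$\operatorname{Var}F\le C\mathcal E^{(\mathrm S2)}(F)\le C\big(\mathcal E^{(\mathrm S2)}(f)+\|f-F\|^2\big).$$
This replaces Proposition 3. The proofs of Proposition 4 and Theorem 1(ii) then give a spectral gap for the sweep made up of (S2), the Gibbs step and (M3). So with (M3), geometric ergodicity holds without the truncation used for uniform ergodicity in Proposition 2 of [4].

**Remark 5.2.** Step (S5) cannot be retained for all prior parameters. Assume (L2) with $c_1<1$, and let $A=\{\beta\le\delta,\ \alpha,\gamma\in[1,2]\}$ with $\delta<1$. On $A$, the product of $L$ and the prior density of $\theta$ is at least $c\delta^{c_1-1}$. Its integral over $\theta$ is bounded, and so is the proposal density. Hence (S5) is accepted from $A$ with probability at most $C\delta^{1-c_1}$. By Lemma 1 with $B=\{\beta>1\}$, the basic sweep is then not geometrically ergodic for any $w$.

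**Remark 5.3.** The constant $c$ in Theorem 1 depends on the model, the data and the proposal parameters. It is not explicit and may be very small, so the theorem does not indicate how to choose $w$ in practice. The geometric rate is proved for almost every initial state and for square integrable initial densities, whereas convergence and the central limit theorem hold from every state. The exact rate of convergence for $w=0$ remains open.
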